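# Ordinal Characterization of AdaBoost and the Multiplicative Weight Update Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabdulmohsin derived the exponential loss and the multiplicative weight update from three axioms: additivity, objectivity and utility. The last of these is a numerical identity, which requires the re-weighted objective to be exactly proportional to the original one. We prove that objectivity can be deleted and that, at the same time, the identity can be replaced by a comparison: the two objectives need only *rank* base hypotheses in the same order. For continuous, linearly independent losses that depend on more than one direction, agreement on an arbitrarily small neighborhood of zero forces every loss to be exponential, up to constants and a linear limiting case. It also forces the weights to be multiplicative for almost every initial distribution. For smooth losses with independent gradients, we show that a single one-sided comparison suffices. If a hypothesis that beats zero on the re-weighted sample never harms the ensemble, then the losses and weights are those of AdaBoost until the ensemble has improved on every example. Counterexamples show that both qualifications are needed.

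**Keywords:** Boosting · AdaBoost · Axioms · Ordinal Utility · Functional Equations.

## 1 Introduction

An axiomatic characterization is most informative when its axioms say much less than its conclusion. For this reason, decision theory prefers axioms that compare alternatives to axioms that equate numbers. Debreu [7] obtained additive utilities from comparisons alone. Pfanzagl [13] showed that an expected utility is linear or exponential if its ranking of lotteries is unaffected by a shift in wealth. Nagumo [11] had proved the corresponding fact for means, and [6] treats rank-dependent utilities. In statistics, exponential re-weighting has been derived from coherence conditions on belief updates [4], and recently in the possibilistic setting [9].

In boosting, AdaBoost [8] and its confidence-rated version [15] are well known to minimize an exponential loss stage by stage [5, 15]. The converse is due to Alabdulmohsin [2]. His main theorem states that, for linearly independent losses, the axioms ADDITIVITY, OBJECTIVITY and UTILITY can be met for all initial distributions only by exponentials of additive maps, with multiplicative weights. This is the closest earlier work, and we know of no later strengthening of it.

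The motivation offered in [2] for UTILITY is qualitative: a better base hypothesis should help the ensemble more. The axiom itself, however, demands exact proportionality. Once OBJECTIVITY is used to isolate one example, it becomes Cauchy's exponential equation. One may therefore ask whether AdaBoost follows from the qualitative principle or only from its numerical formulation.

We show that it follows from the principle. Theorem 1 replaces proportionality by agreement of rankings and removes OBJECTIVITY. It also classifies linearly dependent samples in which no convex combination of the losses is constant. Theorem 2, for smooth losses with independent gradients, keeps only one comparison in one direction. Both theorems hold in the general setting of learning, where a loss is an arbitrary function of the hypothesis and need not be a function of a margin. In exchange for the weaker axioms, we need regularity and richness assumptions that [2] does not. They are stated and tested against examples in Section 4.

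The classical ordinal results do not apply here. There are no lotteries, the losses need not depend on separate coordinates, and the procedure may move weight between examples in any way it likes. Our main tool is instead a rigidity property of finite-dimensional cones of continuous functions (Lemma 2). We use three known ingredients: the polynomial nature of relations among ridge functions [10, 14], the smoothing argument for finite-dimensional translation-invariant spaces [3], and the solution of the equation $f(u+h)=f(u)+a(u)f(h)$ [1].

## 2 The Boosting Framework

### 2.1 Informal Description

A boosting procedure communicates with its base learner only through weights on a fixed sample of losses. The learner returns a hypothesis, the procedure adds it to the ensemble, and new weights are issued. As in [2], nothing is assumed about the learner. It may change from round to round, so every sequence of base hypotheses can occur.

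### 2.2 Formal Definitions

Let $\mathbb H$ be a real vector space, and let $\mathcal H\subseteq\mathbb H$ be the set of base hypotheses, with $0\in\mathcal H$. The sample $S=\{l_1,\dots,l_m\}$ consists of losses $l_i:\mathbb H\to\mathbb R$. We write $L=(l_1,\dots,l_m)$ and denote the probability simplex by $\mathcal P^m$.

**Definition 1 (Boosting Procedure).** *A boosting procedure assigns weights $w_T\in\mathcal P^m$ to every initial distribution $w_1\in\mathcal P^m$ and every history $h_1,\dots,h_{T-1}\in\mathcal H$, where $T\ge2$. It outputs an aggregate of the base hypotheses.*

Given a history, we write $u=\sum_{t<T}h_t$. Put $\phi_\kappa(x)=(e^{\kappa x}-1)/\kappa$ for $\kappa\neq0$, and $\phi_0(x)=x$.

**Definition 2 (Exponential Losses and Multiplicative Weights).** *The loss $l_i$ is exponential if*
$$l_i(h)=l_i(0)+\phi_{\kappa_i}(\Lambda_i(h))\tag{1}$$
*for some $\kappa_i\in\mathbb R$ and some nonzero linear functional $\Lambda_i$. The multiplicative weights are*
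$$w_T(i)\propto w_1(i)\,e^{\kappa_i\Lambda_i(u)}.\tag{2}$$

Rule (2) is the update $w_T(i)\propto w_{T-1}(i)e^{\kappa_i\Lambda_i(h_{T-1})}$. AdaBoost has $\kappa_i=1$ and $\Lambda_i(h)=-y_ih(x_i)$. A loss of the form (1) is bounded below only if $\kappa_i>0$. If its infimum is zero, it has exactly the form found in [2].

Since $\phi_\kappa(x+y)=\phi_\kappa(x)+e^{\kappa x}\phi_\kappa(y)$, equations (1) and (2) give
$$w_1\cdot\big(L(u+h)-L(u)\big)=c\;w_T\cdot\big(L(h)-L(0)\big),\tag{3}$$
where $c>0$ does not depend on $h$.

**Definition 3 (Equivalence).** *Real functions $F,G$ are equivalent on a set $U$, written $F\sim G$, if $F(h)\le F(h')\iff G(h)\le G(h')$ for all $h,h'\in U$.*

## 3 Axiomatic Characterization

### 3.1 The Axioms

Every axiom is imposed for all initial distributions and all histories. The first is taken from [2].

**Axiom 1 (ADDITIVITY)** *The output after $T$ rounds is $\sum_{t\le T}h_t$.*

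Thus, a candidate $h$ is scored by $w_T\cdot L(h)$ in round $T$, while the original objective scores it by $w_1\cdot L(u+h)$. The UTILITY axiom of [2] makes these two scores proportional, with a positive constant. Its OBJECTIVITY axiom requires $w_T(i)\to0$ as $w_1(i)\to0$, and in particular that zero weights stay zero. We replace both by the following.

**Axiom 2 (ORDER)** *The functions $h\mapsto w_T\cdot L(h)$ and $h\mapsto w_1\cdot L(u+h)$ are equivalent on $\mathcal H$.*

We also study a weaker alternative.

**Axiom 3 (PROGRESS)** *For $h\in\mathcal H$, if $w_T\cdot L(h)<w_T\cdot L(0)$, then $w_1\cdot L(u+h)\le w_1\cdot L(u)$.*

In words, a learner that does better than abstaining on its assigned problem must not damage the ensemble.

### 3.2 Proof of Strictness

**Proposition 1.** *UTILITY implies ORDER, and ORDER implies PROGRESS. Neither implication can be reversed, even under OBJECTIVITY.*

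*Proof.* The implications are immediate. Let $\mathcal H=\mathbb R^2$ and $w_T=w_1$. The losses $l_i(x)=x_i$ satisfy ORDER but, as noted in [2], not UTILITY. The losses $l_i(x)=\max(x_i,2x_i)$ are subadditive and vanish at $0$, so they satisfy PROGRESS. With uniform weights, they rank $(0,3/2)$ ahead of $(2,0)$. Adding $u=(-2,0)$ reverses this ranking, so ORDER fails. □

## 4 Implications of the Axioms

**Definition 4 (Regularity and Independence).** *The learning problem is regular if:*

- *(R1) the losses are continuous on every finite-dimensional subspace of $\mathbb H$;*
- *(R2) $\mathcal H$ contains a neighborhood of $0$ in every such subspace;*
- *(R3) on some such subspace, the losses are not all functions of one and the same linear functional.*

*The sample is independent if $1,l_1,\dots,l_m$ are linearly independent on $\mathbb H$.*

Condition (R2) allows, for example, confidence-rated predictions confined to $[-\varepsilon,\varepsilon]$. The constant function appears in the definition of independence because rankings cannot detect it.

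Let $F^u=F(u+\cdot)$, and use the same notation for sets of functions. Put
$$E=\operatorname{span}(1,l_1,\dots,l_m),\qquad K=\{w\cdot L+b:\ w\ge0,\ b\in\mathbb R\}.$$
The cone $K$ is finitely generated, hence closed in $E$.

Call a vector *mixed* if it has both a positive and a negative entry. Mixed vectors form an open symmetric set, which contains every nonzero vector with zero sum. Each mixed vector is orthogonal to a strictly positive vector. We will use the following observation twice.

**(M)** *If $A\subseteq\mathbb R^m$ contains a mixed vector and does not lie on a line through $0$, then the strictly positive $w$ for which $w\cdot A$ contains numbers of both signs form a nonempty open set.*

To see this, take a mixed $p\in A$, a vector $q\in A$ not parallel to $p$, and $w>0$ with $w\cdot p=0$. Choose $\sigma=\pm1$ with $\sigma w\cdot q\ge0$, and $\delta$ with $\sigma\delta\cdot p<0<\sigma\delta\cdot q$. Then $w+\varepsilon\delta$ qualifies for small $\varepsilon>0$. Openness is clear.

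We begin with two facts about the plane. The first is classical [10, 14].

**Lemma 1.** *(a) Let $t_1,\dots,t_n$ be distinct and let $\chi_1,\dots,\chi_n$ be continuous. If $\sum_k\chi_k(x+t_ky)=0$ on an open disc $\Delta$, then each $\chi_k$ is a polynomial on $\{x+t_ky:(x,y)\in\Delta\}$.*

*(b) Let $X,Y_1,\dots,Y_n$ be continuous on an open ball $U\subseteq\mathbb R^d$, $d\ge2$. If $X$ is nonconstant and the $Y_i$ jointly separate points, then $(X,Y_i)(U)$ contains a disc for some $i$.*

*Proof.* (a) Applying $\prod_{j\ne k}(t_j\partial_x-\partial_y)$ gives $\chi_k^{(n-1)}=0$ in the sense of distributions.

(b) Choose a thin closed planar rectangle $R\subset U$ and numbers $\alpha<\beta$ such that $X<\alpha$ on its left side and $X>\beta$ on its right side. We use the crossing property of rectangles (see [12]): a compact subset that meets every path from left to right contains a connected set meeting the top and the bottom.

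For $t\in[\alpha,\beta]$, the set $R\cap\{X=t\}$ therefore contains a connected set with more than one point, and some $Y_i$ is nonconstant on it. Hence $\{t\}\times[p,q]\subseteq(X,Y_i)(R)$ for some $i$ and some rationals $p<q$. For fixed $(i,p,q)$, the set of such $t$ is closed, because $(X,Y_i)(R)$ is compact. By Baire's theorem, one of these sets contains an interval. □

The next lemma turns rankings into numerical identities. The idea is that the monotone transformations linking two cones are typically polynomials. Since the cones are linked in both directions, these polynomials cannot raise degrees.

**Lemma 2.** *Let $U\subseteq\mathbb R^d$ be an open ball, $d\ge2$. Let $K_1,K_2$ be finite-dimensional convex cones of continuous functions on $U$, with $K_1$ separating points. Suppose that every member of either cone is equivalent on $U$ to a member of the other. Then every nonempty open $\Omega\subseteq U$ contains an open ball $U_0$ with the following property. For a dense set of $F\in K_1$, there are $G\in K_2$, $a>0$ and $b\in\mathbb R$ such that*
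$$G\sim F\ \text{ on }U,\qquad G=aF+b\ \text{ on }U_0.\tag{4}$$

*Proof.* The algebra $\mathcal R$ generated by $1$, $K_1$ and $K_2$ is finitely generated, hence Noetherian. Among the open balls in $\Omega$, choose $U_0$ so that the ideal of members of $\mathcal R$ vanishing on it is maximal. A member of $\mathcal R$ that vanishes on a nonempty open subset of $U_0$ then vanishes on $U_0$.

For each member of either cone, fix an equivalent member of the other and call it the *partner*. Call a pair $X,Y$ from the same cone *planar* if $(X,Y)(U_0)$ contains an open disc $\Delta$.

*Claim. If $X,Y$ is planar, then for all but finitely many $t>0$ the partner of $X+tY$ is, on $U_0$, a nonconstant polynomial in $X+tY$.*

The partner equals $\chi_t(X+tY)$, where $\chi_t$ is an increasing bijection between intervals and is therefore continuous. Let $n$ exceed the dimensions of both cones. The partners for any $n$ distinct values of $t$ are linearly dependent. By Lemma 1(a), one of them agrees with a nonconstant polynomial in $X+tY$ on the nonempty open set $U_0\cap(X,Y)^{-1}(\Delta)$. By the choice of $U_0$, it does so on all of $U_0$. Thus fewer than $n$ values of $t$ are exceptional, which proves the claim.

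Now fix $X\in K_1$ nonconstant on $U_0$. Such functions are dense in $K_1$, so it suffices to approximate $X$. By Lemma 1(b), some $Y\in K_1$ makes $X,Y$ planar. Let $A_j$ be the convex cone of members of $K_j$ that are polynomials in $X,Y$ on $U_0$. By planarity, the representing polynomials are unique. Let $d_j<\infty$ be the largest degree occurring in $A_j$.

Each $A_j$ contains a pair whose Jacobian with respect to $(X,Y)$ is a nonzero polynomial. In $A_1$, take $X,Y$. In $A_2$, take the partners of $X+sY$ and $X+tY$ for nonexceptional $s\neq t$. In particular, $d_j\ge1$. By the inverse function theorem, every pair with a nonzero Jacobian is planar.

The pairs $(F_1,F_2)\in A_j\times A_j$ with nonzero Jacobian and $\deg F_1=d_j$ are dense in $A_j\times A_j$. Indeed, the remaining pairs lie in a proper algebraic subset of $(\operatorname{span}A_j)^2$, and $A_j\times A_j$ is convex with nonempty interior in that space.

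Take such a pair. For all but finitely many $t>0$, the function $F=F_1+tF_2$ has degree $d_j$, and its partner equals $P(F)$ on $U_0$ for a nonconstant polynomial $P$. That partner belongs to $A_{3-j}$, so
$$d_j\le d_j\deg P\le d_{3-j}.$$
This holds for both $j=1$ and $j=2$. Hence $d_1=d_2$ and $\deg P=1$. The slope of $P$ is positive by equivalence. For $j=1$, these functions $F$ satisfy (4) and come arbitrarily close to $X$. □

Next, we show that a typical member of an analytic family is determined, up to an affine map, by its ranking.

**Lemma 3.** *Let $L:\mathbb R^d\to\mathbb R^m$ be real-analytic, with $\operatorname{rank}DL\ge2$ everywhere. There is a nonzero homogeneous polynomial $\pi$ on $\mathbb R^m$ with the following property. If $\pi(w)\ne0$ and $G\in E$ is equivalent to $w\cdot L$ on a nonempty open set, then $G\in\operatorname{span}(1,w\cdot L)$.*

*Proof.* By passing to a basis of $E$ modulo constants, we may assume that the sample is independent. Consider the linear map
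$$\Theta_w(v)=d(v\cdot L)\wedge d(w\cdot L),$$
which takes values in a fixed finite-dimensional space of 2-forms. It depends linearly on $w$, and $w\in\ker\Theta_w$.

If $v\cdot L\sim w\cdot L$ on an open set, then the pair $(v\cdot L,w\cdot L)$ is nowhere a submersion on that set. By analyticity, $\Theta_w(v)=0$. It therefore suffices to prove that the largest rank of $\Theta_w$ is $m-1$, since $\pi$ can then be taken to be a minor of that order.

Suppose otherwise, and choose $w\ne0$ where the rank is largest. The rank is constant near $w$, so there is a smooth choice $v(w')\in\ker\Theta_{w'}$ with $v=v(w)\notin\mathbb Rw$. Let $M$ be its derivative at $w$, and let $F=w\cdot L$. On a ball where $dF\ne0$, we have $d(v\cdot L)=\rho\,dF$ for a continuous function $\rho$. Differentiating $\Theta_{w'}(v(w'))=0$ in a direction $\delta$ gives
$$d(M\delta\cdot L)\wedge dF+\rho\,dF\wedge d(\delta\cdot L)=0.$$

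At a point $h$ of the ball, the rank assumption provides $\tau$ with $dF(\tau)=0$ and $p=DL(h)\tau\ne0$. Evaluate the last identity on $(\tau,\tau')$, where $dF(\tau')=1$. We obtain $M\delta\cdot p=\rho(h)\,\delta\cdot p$ for every $\delta$. So $\rho(h)$ is an eigenvalue of $M^{\top}$.

There are finitely many eigenvalues, so $\rho$ is constant on the ball. Then $(v-\rho w)\cdot L$ is constant on the ball, and hence everywhere. Independence gives $v=\rho w$, a contradiction. □

**Lemma 4.** *In a regular problem, ADDITIVITY and ORDER imply $K^u=K$ for all $u\in\mathbb H$.*

*Proof.* We first reduce to finite dimensions. Choose a finite-dimensional subspace $V_0$ as in (R3), large enough that members of $E$ are determined by their restrictions to $V_0$. It suffices to prove the lemma on each finite-dimensional $V\supseteq V_0$. Indeed, the member of $K$ that agrees with $F^u$ on $V\ni u$ is then the same for all such $V$.

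Next, replace $V$ by a complement of the subspace of directions along which $L|_V$ is constant. We may thus assume that $V=\mathbb R^d$ has no such direction, and $d\ge2$ by (R3).

Write $B_r$ for the open ball of radius $r$ about $0$, and choose $B=B_r\subseteq\mathcal H$. Every $u\in V$ is a finite sum of elements of $B$. So ORDER gives:
$$\text{for all }F\in K\text{ and }u\in V,\text{ some }G\in K\text{ satisfies }F^u\sim G\text{ on }B.\tag{5}$$
This remains true if $r$ is reduced.

*Step 1: $L$ is injective near $0$.* The periods of $L$ form a closed subgroup of $V$ that contains no line, so this subgroup is discrete. If $h,h'\in B$ and $L(h)=L(h')$, then (5) shows that $h-h'$ is a period. After reducing $r$, the map $L$ is therefore injective on $B$.

*Step 2: for $u\in U=B_{r/2}$, the spaces $E$ and $E^u$ have the same germs at $0$.* By (5), each member of $K^u$ is equivalent on $U$ to a member of $K$. Applying (5) to $-u$ and translating gives the converse on $B-u\supseteq U$. Both cones separate the points of $U$. So Lemma 2 applies to them in either order.

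Let $\Omega$ be the open set of $z\in U$ for which $L(z)-L(0)$ is mixed. By the equivalences just noted, $L^u$ defines the same set.

We check that $\Omega$ is nonempty. As $d\ge2$, the function $\sum_il_i$ takes equal values at two distinct points $p,q\in B_{r/4}$. Then $L(p)-L(q)$ is mixed. If $L(p-q)-L(0)$ were nonnegative or nonpositive, then (5) with translation $q$ would give the same for $L(p)-L(q)$. Hence $p-q\in\Omega$.

Let $(K_1,K_2)$ be either ordering of $K$ and $K^u$, and take $U_0\subseteq\Omega$ from Lemma 2. A continuous injective image of $U_0$ cannot lie on a line. By (M), the $F\in K_1$ for which $F-F(0)$ takes both signs on $U_0$ form a nonempty relatively open set. Those that also satisfy (4) are dense in this set, so they span $\operatorname{span}K_1$.

For such an $F$, write $G=\chi(F)$ on $U$. The function $\chi$ is affine on the interval $F(U_0)$, which has $F(0)$ in its interior. Therefore $F=(G-b)/a$ near $0$. This proves Step 2.

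*Step 3: near $0$, $L$ agrees with a real-analytic map $\tilde L:V\to\mathbb R^m$.* Let $C_n$ be the set of $u\in U$ such that every $l_i^u$ agrees on $B_{1/n}$ with a member of $E$. These sets cover $U$. They are relatively closed, because a finite-dimensional function space is closed under pointwise limits. By Baire's theorem, some $C_n$ contains a ball about a point $u_0$.

Consider the functions $\int\theta(u)\,l_i^u\,du$ on $B_{1/n}$, where $\theta$ is smooth and compactly supported in that ball. They are smooth and belong to $E|_{B_{1/n}}$. Their span is thus finite-dimensional. It is closed under partial differentiation, and it contains each $l_i^{u_0}$ as a limit.

A basis $Y$ of this span satisfies $\partial_jY=M_jY$ for constant matrices $M_j$. Integrating along rays gives $Y(x)=\exp(\sum_jx_jM_j)Y(0)$, which extends analytically to $V$. Step 2, applied to $u_0$, transfers this property to the germ of $L$ at $0$.

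Reduce $r$ so that $L=\tilde L$ on $B$. Define $\tilde K$ from $\tilde L$ in the same way as $K$ from $L$.

*Step 4: $\tilde K$ is translation invariant.* Let $|u|<r/2$, and apply Lemma 2 to $K$ and $K^u$ on $B_{r/2}$. By analytic continuation of the identities in (4), a dense subset of $\tilde K$ lies in the closed cone $\tilde K^u$. So $\tilde K\subseteq\tilde K^u$ for all small $u$. Using $-u$ and iterating gives $\tilde K^u=\tilde K$ for every $u$.

It follows that $D\tilde L$ is injective everywhere. Indeed, if $D\tilde L(h)\tau=0$ at one point, then invariance gives the same at every point, and Step 1 forces $\tau=0$. Let $\pi$ be the polynomial that Lemma 3 provides for $\tilde L$.

*Step 5: $L=\tilde L$ on $V$.* Otherwise, let $B_R$ be the largest ball about $0$ on which they agree, and let $|p|=R$. Put $C=B_R\cap(p+B)$, a nonempty open convex set.

The set $\{D\tilde L(p)\tau:\tau\cdot p<0\}$ is an open half of a subspace of dimension at least two, so it contains a mixed vector. By (M), there is a nonempty open set of $w>0$ such that $\pi(w)\neq0$ and $\tilde F=w\cdot\tilde L$ takes values on $C$ both above and below $\tilde F(p)$.

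Fix such a $w$, and put $F=w\cdot L$. By (5) and Step 4, $F$ is equivalent on $p+B$ to some $\tilde G\in\tilde K$. Since $F=\tilde F$ on $C$, Lemma 3 gives $\tilde G\in\operatorname{span}(1,\tilde F)$. Hence $F$ is a function of $\tilde F$ on $p+B$.

For $q$ near $p$, there is $q'\in C$ with $\tilde F(q')=\tilde F(q)$. Therefore
$$F(q)=F(q')=\tilde F(q')=\tilde F(q).$$
These vectors $w$ span $\mathbb R^m$, so $L=\tilde L$ near $p$. The sphere $|p|=R$ is compact, which contradicts the maximality of $R$. The lemma now follows from Step 4. □

We can now state the main theorem.

**Theorem 1.** *Let the learning problem be regular.*

1. *ADDITIVITY and ORDER are satisfiable if and only if $K^u=K$ for all $u\in\mathbb H$.*
2. *Suppose that no convex combination of the losses is constant. Then the two axioms are satisfiable if and only if every loss is a constant plus a nonnegative combination of exponential losses belonging to $S$. In particular, for an independent sample, they are satisfiable if and only if every loss is exponential.*
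3. *For an independent exponential sample, the multiplicative weights satisfy the axioms. Conversely, there is a nonzero homogeneous polynomial $\pi$, depending only on $S$, such that every procedure satisfying the axioms obeys (2) after every history whenever $\pi(w_1)\ne0$. It obeys (2) for all $w_1$ if its weights are continuous in $w_1$, or if the $\Lambda_i$ are linearly independent.*

*Proof.* [PROOF OF NECESSITY]: Part 1 is Lemma 4.

Under the hypothesis of part 2, the cone $K$ modulo constants is pointed. It is therefore generated by its extreme rays, each of which is generated by a loss. Translations permute these rays, which number at most $m$. Since $u=m!\,(u/m!)$, every translation acts as the identity permutation.

Let $l_i$ generate an extreme ray, and put $f=l_i-l_i(0)$. We have shown that
$$f(u+h)=f(u)+a(u)f(h),\qquad a(u)>0.$$
Exchanging $u$ and $h$ gives $(a(u)-1)f(h)=(a(h)-1)f(u)$. As $f\not\equiv0$, it follows that $a=1+\kappa f$ for some $\kappa$. If $\kappa=0$, then $f$ is additive. Otherwise, $a(u+h)=a(u)a(h)$, so $\kappa^{-1}\log a$ is additive. By (R1), the additive map is linear in both cases, which gives (1). In an independent sample, every loss generates an extreme ray. This proves necessity in part 2.

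For part 3, note that $L$ factors through the projection onto a finite-dimensional complement $V$ of $\bigcap_i\ker\Lambda_i$. We work on $V$, replacing $u$ by its projection. There $DL$ is injective, and $\dim V\ge2$ by (R3). Take $\pi$ from Lemma 3.

Let $F=w_1\cdot L$ with $\pi(w_1)\neq0$. By ORDER, the function $(w_T\cdot L)^{-u}\in E$ is equivalent to $F$ near $u$. Lemma 3 and (3) give
$$w_T\cdot L\in\operatorname{span}(1,F^u)=\operatorname{span}(1,\hat w\cdot L),$$
where $\hat w$ denotes the weights (2). Independence and normalization yield $w_T=\hat w$.

The zeros of $\pi$ form a nowhere dense null set in $\mathcal P^m$, so the statement about continuous weights follows. Finally, for every $w_1$ we have $w_T\cdot L\sim\hat w\cdot L$ near $0$. The differentials $\sum_iw_T(i)\Lambda_i$ and $\sum_i\hat w(i)\Lambda_i$ are therefore parallel. If the $\Lambda_i$ are independent, this gives $w_T=\hat w$.

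[PROOF OF SUFFICIENCY]: If $K$ is translation invariant, write $(w_1\cdot L)^u=v\cdot L+b$ with $v\ge0$. If $v\ne0$, normalize it to obtain $w_T$. If $v=0$, then $w_1\cdot L$ is constant and we take $w_T=w_1$. ORDER holds in both cases. A cone generated by constants and exponential losses is translation invariant, which gives part 2. Part 3 follows from (3). □

Thus, for regular problems with independent samples, OBJECTIVITY plays no role in determining the loss. This is consistent with the independence of the axioms proved in [2], where the relevant example uses two identical losses.

The following examples show that neither (R2), nor (R3), nor the exceptional set can simply be removed.

- **Condition (R2).** Let $\mathcal H=\{0,e_1,e_2\}\subset\mathbb R^2$ and $l_i(x)=\psi(x_i)$, with $\psi$ any strictly increasing function. The weights $w_T(i)\propto w_1(i)\,(\psi(u_i+1)-\psi(u_i))$ satisfy (3) on $\mathcal H$, and hence ORDER.
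- **Condition (R3).** If all losses are strictly increasing functions of the same linear functional, then $w_T=w_1$ satisfies ORDER.
- **The exceptional set.** Let $X=e^{x_1}$, $Y=e^{x_2}$, $L=(X,Y,X^2,XY,Y^2)$ and $w_1=(1,1,1,2,1)/6$. Then $(w_1\cdot L)^u=(Z+Z^2)/6$, where $Z=e^{u_1}X+e^{u_2}Y$. So the weights proportional to $(e^{u_1},e^{u_2},0,0,0)$ satisfy ORDER, although they are not multiplicative.

We now turn to PROGRESS. Let
$$Q=\{u\in\mathbb H:\ l_i(u)<l_i(0)\text{ for all }i\}.$$
For AdaBoost, $Q$ is the set of ensembles that classify the whole sample correctly.

**Theorem 2.** *Let $\mathcal H=\mathbb H$ and $m\ge2$. Suppose that the losses are continuously differentiable on every finite-dimensional subspace, and that their differentials $\Lambda_1,\dots,\Lambda_m$ at $0$ are linearly independent. If a procedure satisfies ADDITIVITY and PROGRESS, then there are $\kappa_1,\dots,\kappa_m$ such that (1) holds for all $h\notin Q$, and (2) holds for all $w_1$ and all histories with $u\notin Q$.*

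*Both equations hold without exception if the procedure also satisfies either OBJECTIVITY or the mirror image of PROGRESS, in which both inequalities are reversed. Conversely, (1) and (2) imply PROGRESS, its mirror image and OBJECTIVITY.*

*Proof.* [PROOF OF NECESSITY]: Put $f=L-L(0)$ and $\Lambda=(\Lambda_1,\dots,\Lambda_m)$.

*Step 1: the weights.* Write $w=w_1$ and $v=w_T$. Apply PROGRESS to $sz$ and let $s\downarrow0$. This shows that $v\cdot\Lambda z<0$ implies $w\cdot Df(u)z\le0$. Since $v\cdot\Lambda\ne0$, we get
$$w\cdot Df(u)=\lambda\,v\cdot\Lambda\qquad\text{for some }\lambda\ge0.$$
Taking $w=e_i$ for each $i$ gives $Df(u)=A(u)\Lambda$, where the matrix $A(u)$ has nonnegative entries.

Hence $f$ factors through the surjection $\Lambda$. We may assume that $\mathbb H=\mathbb R^m$, $Df=A\ge0$ and $A(0)=I$. Moreover, $v\propto A(u)^\top w$ whenever this vector is nonzero. PROGRESS now yields, for all $w\ge0$,
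$$w\cdot A(u)f(x)<0\ \Longrightarrow\ w\cdot\big(f(u+x)-f(u)\big)\le0.\tag{6}$$

Suppose that $A(u)f(x)$ has a negative entry. By taking limits, the premise of (6) can be relaxed to $\le0$. Farkas' lemma then gives $\mu\ge0$ such that, entrywise,
$$f(u+x)-f(u)\le\mu\,A(u)f(x).\tag{7}$$

*Step 2: a first-order condition at $u=0$.* Fix $j$, and put $M_s=(A(se_j)-I)/|s|$ for $s\ne0$. The off-diagonal entries of $M_s$ are nonnegative. Call $(w,y)$ *admissible* if $y$ is mixed, $w\ge0$ and $w\cdot y=0$. For fixed mixed $y$, the admissible $w$ span $y^\perp$.

Suppose that $y=f(x)$ is mixed, and put $c=\partial_jf(x)-e_j$. For $u=se_j$ with $s$ small, inequality (7) reads
$$y+sc+o(s)\le\mu_s\,(y+|s|M_sy).$$
Here $|s|M_s\to0$. Looking at one positive and one negative entry of $y$ shows that $\mu_s\to1$. Consequently, for admissible $(w,y)$,
$$\liminf_{s\to0^\pm}\,w\cdot M_sy\ \ge\ \pm\,w\cdot c.\tag{8}$$

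The range of $f$ contains a neighborhood of $0$, and thus positive multiples of any given vector and of its negative. So (8) shows that $w\cdot M_sy$ stays bounded as $s\to0$, for every admissible pair.

A matrix $N$ with $w\cdot Ny=0$ for all admissible pairs has every mixed vector as an eigenvector, and is therefore scalar. Hence the functionals $N\mapsto w\cdot Ny$ span the dual of the space of trace-free matrices. It follows that the trace-free parts of $M_s$ stay bounded. Let $N_+$ and $N_-$ be limit points of these parts as $s\to0^+$ and $s\to0^-$. By (8),
$$w\cdot N_+y\ \ge\ w\cdot c\ \ge\ -\,w\cdot N_-y.\tag{9}$$

Thus $w\cdot(N_++N_-)y\ge0$ for every admissible pair. Replacing $y$ by $-y$ gives equality, so $N_-=-N_+$. Both matrices have nonnegative off-diagonal entries, so $N_+$ is diagonal. Write $N_+=\operatorname{diag}(b_{j1},\dots,b_{jm})$.

Now (9) is an equality, so $c-N_+y$ is a multiple of $y$. We conclude that, wherever $f(x)$ is mixed,
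$$\partial_jf_i(x)=\delta_{ij}+\big(b_{ji}+\nu_j(x)\big)f_i(x)\tag{10}$$
for some numbers $\nu_j(x)$.

*Step 3: separating the examples.* Consider the open set on which $f$ is mixed and has no zero entry. For $i\ne k$, let $g=\log|f_i/f_k|$. By (10),
$$\partial_jg=\delta_{ij}/f_i-\delta_{kj}/f_k+b_{ji}-b_{jk}.$$
The right side is $C^1$, so $g$ is $C^2$. Equality of $\partial_k\partial_ig$ and $\partial_i\partial_kg$ gives
$$-\,\partial_kf_i/f_i^2=\partial_if_k/f_k^2.$$
Since $Df\ge0$, both sides vanish. Then (10) gives $\nu_k=-b_{ki}$. Fix one index $i\ne k$ for each $k$, and put $\kappa_k=b_{kk}-b_{ki}$. On our open set,
$$Df=\operatorname{diag}(1+\kappa_1f_1,\dots,1+\kappa_mf_m).$$

Let $z$ be mixed with no zero entry. For small $t>0$, the vector $f(tz)$ has the sign pattern of $z$. As long as this pattern persists, the differential equation gives $f_i(tz)=\phi_{\kappa_i}(tz_i)$. These values do not vanish at any $t>0$, so the pattern persists for all $t>0$.

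By continuity, $f_i(x)=\phi_{\kappa_i}(x_i)$ and $A(x)=\operatorname{diag}(e^{\kappa_ix_i})$ for all $x$ outside the open positive and open negative orthants. In particular, this holds on the coordinate axes.

*Step 4: the two remaining orthants.* Let $x>0$. Since $Df\ge0$, we have $f_i(x)\ge f_i(x_ie_i)=\phi_{\kappa_i}(x_i)$. For the reverse inequality, apply (6) with $w=e_i$, $u=(x_i+\varepsilon)e_i$ and the mixed increment $x-u$. It gives $f_i(x)\le\phi_{\kappa_i}(x_i+\varepsilon)$. So (1) holds on the positive orthant.

For $x<0$, monotonicity gives $f_i(x)\le\phi_{\kappa_i}(x_i)<0$. Hence $Q$ is exactly the open negative orthant, and (1) holds outside $Q$. There $A(u)=\operatorname{diag}(e^{\kappa_iu_i})$, so Step 1 gives (2).

Under OBJECTIVITY, $w=e_i$ forces $v=e_i$. By Step 1, $f_i$ then depends on $x_i$ alone, so (1) holds everywhere. Under the mirror image of PROGRESS, let $x<0$ and use $w=e_i$, $u=(x_i-\varepsilon)e_i$ and the mixed increment $x-u$. This gives $f_i(x)\ge\phi_{\kappa_i}(x_i-\varepsilon)$, so again (1) holds everywhere. In both cases, (2) follows from Step 1.

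[PROOF OF SUFFICIENCY]: Identity (3) gives PROGRESS and its mirror image, and (2) gives OBJECTIVITY. □

The exception for $Q$ is necessary. On $\mathbb R^m$, let
$$l_i(x)=\psi_i(e^{x_1},\dots,e^{x_m}),\qquad \psi_i(Z)=Z_i-\max\Big(0,\,1-\sum_kZ_k\Big)^2,$$
and use the weights $w_T(k)\propto\partial_k(w_1\cdot L)(u)$. Each $\psi_i$ is $C^1$, concave and nondecreasing. By concavity, for some $c>0$,
$$w_1\cdot\big(L(u+x)-L(u)\big)\le c\sum_kw_T(k)\,(e^{x_k}-1).$$
If $\sum_ke^{x_k}\ge1$, the right side equals $c\,w_T\cdot(L(x)-L(0))$. Otherwise, it is negative. So PROGRESS holds, although (1) fails on part of $Q$.

The two assumptions on the losses cannot be dropped either. The second example in Proposition 1 satisfies PROGRESS without differentiability. For dependent differentials, take $L(x)=(e^{x_1},e^{x_2},\log(1+e^{x_1}))$ and
$$w_T\propto\big(\partial_1(w_1\cdot L)(u),\ \partial_2(w_1\cdot L)(u),\ 0\big).$$
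The same concavity argument gives PROGRESS, yet the third loss is not exponential outside $Q$.

## 5 Concluding Remarks

The exponential loss does not depend on postulating an identity between two objectives. In a regular problem with an independent sample, it is already forced by agreement of their rankings on small base hypotheses, with no restriction on how weight moves between examples. The multiplicative update follows for almost every initial distribution, and for all of them if the procedure is continuous.

Theorem 2 also yields an impossibility result for familiar losses. Consider the logistic loss on two or more distinct instances, with arbitrary real-valued base hypotheses. Under every re-weighting scheme, there are an initial distribution, an ensemble and a hypothesis that beats zero on the re-weighted logistic loss but strictly increases the ensemble's loss. A logistic booster that guarantees descent must therefore score its base learner by a different criterion or control the step size.

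Two questions remain open. We do not know whether continuity can be removed from Theorem 1, with linear functionals replaced by additive maps. We also do not know how far (R2) can be relaxed, for instance to the scalar multiples of a finite set of classifiers. For such base classes, the cardinal theorem of [2] still applies.
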